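# The Low Frequency Modes of Entropic Optimal Transport Are Stable down to Zero Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhaibi, Gratton and Vaiter accelerate the Sinkhorn algorithm by reusing Hessian eigenvectors computed at a larger regularization, and conjecture that these eigenvectors are stable as $\varepsilon\to0$. We prove this for the quadratic cost when one marginal is log-concave, for instance uniform on a convex body, with no regularity assumption on the other. The inverse Hessian of the semi-dual is Lipschitz in $\varepsilon$ in operator norm, up to a squared logarithm. Its spectral projectors therefore converge, and slow modes computed once remain nearly optimal at every lower temperature. For densities that are only bounded above and below, the conjecture is false.

## 1. Introduction

Entropic optimal transport (EOT) is usually computed with the Sinkhorn–Knopp (SK) iteration (Cuturi, 2013; Peyré and Cuturi, 2019). Near the solution, SK damps the $j$-th mode of the error by a factor $\rho_j^2$, where $1=\rho_0>\rho_1\ge\rho_2\ge\dots$ are the singular values of the optimal coupling. The algorithm is slow at small temperature $\varepsilon$ because many of these factors are close to $1$.

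Chhaibi, Gratton and Vaiter (2025) observed that the corresponding eigenvectors hardly move when $\varepsilon$ decreases. Their algorithm SK–NR($\ell$) computes $\ell$ modes at a temperature $\varepsilon'>\varepsilon$ and adds a Newton–Raphson step along them to each SK iteration. They prove that the rate becomes $\rho_{\ell+1}^2$ when the modes are those of the target temperature $\varepsilon$. For the modes actually used, their guarantee depends on the stability of the spectral projectors, which they leave as a conjecture.

We show that the quantities which vary slowly are the numbers
$$\tau_j(\varepsilon)=\frac{\varepsilon}{1-\rho_j(\varepsilon)^2},\qquad j\ge1,\tag{1.1}$$
and in fact the whole operator of which they are the eigenvalues.

**Related work.** Chizat, Delalande and Vaškevičius (2024) prove that SK contracts at rate $1-c\varepsilon$ for a compactly supported log-concave marginal; see also Chiarini et al. (2024). This bounds $\tau_1$, but does not compare eigenvectors at different temperatures.

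For smooth marginals, SK has a parabolic Monge–Ampère limit (Berman, 2020), and the coupling is approximated by a diffusion (Mulcahy and Pal, 2026). These results need a regular transport map. When the two marginals are equal, Wormell and Reich (2021) prove spectral convergence for smooth densities on the torus, and Xu (2027) proves convergence of the associated Dirichlet form on smooth test functions. The limiting map is then the identity. By contrast, the map from a square to an annulus, one of the examples behind the conjecture, is discontinuous.

In the semi-discrete case, Altschuler, Niles-Weed and Stromme (2022) and Delalande (2022) control the potentials as $\varepsilon\to0$, with constants that depend on the number and separation of the atoms. Like Delalande, we differentiate in $\varepsilon$ and use Prékopa's theorem. We know of no earlier convergence theorem for the Hessian modes that allows an arbitrary marginal.

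**Contributions.**

1. **Stability of the inverse Hessian.** Between temperatures $\varepsilon\le\varepsilon'$, the inverse Hessian moves by at most $\varepsilon'-\varepsilon$ times a squared logarithm of $\varepsilon'$ (Theorem 3.1). If one marginal is uniform on a convex body, the bound depends on the other only through its diameter, and is quadratic in the dimension.
2. **Convergence of the modes.** The numbers $\tau_j$ and the spectral projectors converge as $\varepsilon\to0$, at explicit rates (Corollary 3.2).
3. **A guarantee for the spectral warm-start.** Slow modes computed at $\varepsilon'$ give SK–NR($\ell$) nearly the best possible local rate at all $\varepsilon\le\varepsilon'$, without any eigenvalue gap (Theorem 4.1). This extends to two point clouds (Proposition 4.2).
4. **A counterexample.** For a density on the square bounded above and below, the slowest mode can alternate forever between two orthogonal functions (Proposition 5.1).

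**Notations.** We write $\|\cdot\|$ for $L^2$ norms and the associated operator norms, $\|\cdot\|_p$ for $L^p$ norms, and $\operatorname{osc}f=\sup f-\inf f$. The space $L^2_0(\alpha)$ consists of the functions of mean zero. The letter $C$ denotes universal constants.

## 2. Preliminaries on Entropic Optimal Transport

**Potentials and coupling.** Let $\alpha,\beta$ be probability measures on $\mathbb R^d$ with supports $\mathcal X,\mathcal Y$, where $\alpha$ is not a Dirac mass. Let $\mathcal C(x,y)=|x-y|^2/2$. The EOT coupling is $\pi_\varepsilon=k_\varepsilon\,\alpha\otimes\beta$, where
$$k_\varepsilon=\exp\Big(\frac{f_\varepsilon\oplus g_\varepsilon-\mathcal C}{\varepsilon}\Big),\qquad \int k_\varepsilon(x,\cdot)\,d\beta=\int k_\varepsilon(\cdot,y)\,d\alpha=1.\tag{2.1}$$
These equations determine the potentials up to a constant. For $(X,Y)\sim\pi_\varepsilon$, we write $\mathbb E_x$ and $\mathbb E_y$ for expectations given $X=x$ and $Y=y$, and likewise for variances and covariances.

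**Semi-dual and Hessians.** The potential $f_\varepsilon$ maximizes
$$Q^{\rm semi}_\varepsilon(f)=\int f\,d\alpha-\varepsilon\int\log\Big(\int e^{(f(x)-\mathcal C(x,y))/\varepsilon}\alpha(dx)\Big)\beta(dy).$$
Define $R_\varepsilon v(x)=\mathbb E_xv(Y)$, whose adjoint is $R_\varepsilon^Tu(y)=\mathbb E_yu(X)$, and set
$$\mathbb K_\varepsilon=\begin{pmatrix}0&R_\varepsilon\\R_\varepsilon^T&0\end{pmatrix},\qquad P_\varepsilon=R_\varepsilon R_\varepsilon^T,\qquad A_\varepsilon=\mathrm{Id}-P_\varepsilon .$$
At the optimum, the dual Hessian is $-(\mathrm{Id}+\mathbb K_\varepsilon)/\varepsilon$, the semi-dual Hessian is $-A_\varepsilon/\varepsilon$, and the Jacobian of an SK iteration is $P_\varepsilon$ (Chhaibi et al., 2025). Our main object is the positive operator
$$G_\varepsilon=\varepsilon A_\varepsilon^{-1}\quad\text{on }L^2_0(\alpha),$$
which we call the inverse Hessian. The operator $G_\varepsilon-\varepsilon\,\mathrm{Id}$ is compact and nonnegative. The eigenvalues of $G_\varepsilon$, in decreasing order, are the $\tau_j(\varepsilon)$ of (1.1), with $j\le\dim L_0^2(\alpha)$. We denote by $V_\ell(\varepsilon)$ the span of the first $\ell$ eigenvectors.

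**Assumptions.** Except in Proposition 5.1, $\beta$ has a density proportional to $e^{-U}$, where $U:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous and has minimum $0$. We also assume one of the following.

**(H1)** The sets $\mathcal X,\mathcal Y$ are compact and $U\le b$ on $\mathcal Y$. We put
$$D=\operatorname{diam}\mathcal X\,\operatorname{diam}\mathcal Y,\qquad\Lambda_\varepsilon=b+d\log(e+D/\varepsilon).$$

**(H2)** The set $\mathcal X$ is finite, and $\alpha$ has smallest weight $\alpha_{\min}$. We put
$$D=\operatorname{diam}\mathcal X\,\sqrt{\operatorname{tr}\operatorname{Cov}\beta},\qquad\Lambda_\varepsilon=d+\log(1/\alpha_{\min})+\log(e+D/\varepsilon).$$

Under (H1), $\alpha$ may be a point cloud of any size, or have a disconnected or fractal support. The square and annulus satisfy (H1) with $b=0$. Under (H2), $\beta$ may be any log-concave density.

## 3. Spectral stability of EOT

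**Theorem 3.1 (Stability of the inverse Hessian).** *Assume (H1) or (H2). As $\varepsilon\to0$, $G_\varepsilon$ converges in operator norm to a compact, injective, nonnegative operator $G_0$. There is a universal constant $C_0\ge1$ such that, for all $\varepsilon'>0$ and $0\le\varepsilon\le\varepsilon'$,*
$$\|G_\varepsilon-G_{\varepsilon'}\|\le C_0\,\Lambda_{\varepsilon'}^2\,(\varepsilon'-\varepsilon).\tag{3.1}$$

The proof is in Section A.2. The rate is optimal up to the logarithms. Indeed, when $\mathcal X$ is infinite, $G_\varepsilon\ge\varepsilon\,\mathrm{Id}$ and the compactness of $G_0$ force $\|G_\varepsilon-G_0\|\ge\varepsilon$.

**Key insight.** The derivative of $G_\varepsilon$ splits as
$$\langle h,\partial_\varepsilon G_\varepsilon h\rangle=J+\int\partial_\varepsilon f_\varepsilon\,(B-h^2)\,d\alpha .$$
Here $J$ is a second variation of the entropy of the coupling, and $B\ge0$ is the deficit in a Brascamp–Lieb inequality for $Y$ given $X$. Both are quadratic in $A_\varepsilon^{-1}h$, which can have size $\|h\|/\varepsilon$. However, conservation of mass gives the exact identity $\int B\,d\alpha=\|h\|^2$. We use this one deficit to bound $J$ from both sides and, through an obstacle problem, to bound $\operatorname{osc}\partial_\varepsilon f_\varepsilon$. The unregularized transport map never appears.

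**Eigenvalues and projectors.** From now on, write
$$\delta=C_0\,\varepsilon'\Lambda_{\varepsilon'}^2 .$$
We define $\tau_j(0)$ and $V_\ell(0)$ from $G_0$. Let $\Pi_\varepsilon$ be the orthogonal projector onto $V_\ell(\varepsilon)$. For $\varepsilon>0$, let $\mathbb P_\varepsilon$ be the spectral projector of $\mathbb K_\varepsilon$ for the eigenvalues $\pm\rho_1,\dots,\pm\rho_\ell$.

**Corollary 3.2.** *Assume (H1) or (H2), and let $0<\varepsilon\le\varepsilon'$.*

*(i) For every $j$, $|\tau_j(\varepsilon)-\tau_j(\varepsilon')|\le\delta$. For fixed $j$, as $\varepsilon\to0$,*
$$\rho_j(\varepsilon)^2=1-\frac{\varepsilon}{\tau_j(0)}+O(\varepsilon^2\log^2\varepsilon).$$

*(ii) If $\gamma=\tau_\ell(\varepsilon')-\tau_{\ell+1}(\varepsilon')\ge4\delta$, then*
$$\|\Pi_\varepsilon-\Pi_{\varepsilon'}\|\le\frac{2\delta}{\gamma},\qquad\|\mathbb P_\varepsilon-\mathbb P_{\varepsilon'}\|\le\frac{C\Lambda_{\varepsilon'}^2\sqrt{\varepsilon'\,\tau_1(\varepsilon')}}{\gamma}.\tag{3.2}$$

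*(iii) If $\tau_\ell(0)>\tau_{\ell+1}(0)$, then $\Pi_\varepsilon$ and $\mathbb P_\varepsilon$ converge in operator norm as $\varepsilon\to0$.*

The proof is in Section A.3. This establishes both halves of the conjecture under our assumptions: each eigenvalue $\pm\rho_j$ of $\mathbb K_\varepsilon$ tends to $\pm1$, while the eigenspaces converge. The condition in (iii) only says that the cut at $\ell$ does not split a multiple eigenvalue of the limit.

**The number of slow modes.** The next bound has the exponent of Weyl's law, although $\alpha$ is arbitrary. It localizes the gap estimate of Chizat et al. (2024), and is proved in Section A.4.

**Proposition 3.3.** *Under (H1), $\tau_\ell(\varepsilon)\le\varepsilon+25D\,\ell^{-2/d}$ for all $\ell\ge1$ and $\varepsilon\ge0$.*

## 4. Consequences for the algorithm

Let $\mathcal X$ be finite, and let $V$ be a proper subspace of $L^2_0(\alpha)$ of dimension $\ell\ge1$. One iteration of SK–NR($\ell$) is an SK iteration followed by a Newton step for $Q^{\rm semi}_\varepsilon$ along $V$. The Newton step is kept if it increases the objective. Let $q_\varepsilon(V)$ be the local convergence factor, that is, the spectral radius of the Jacobian of this iteration at $f_\varepsilon$, modulo constants.

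**Theorem 4.1 (One basis for all lower temperatures).** *For every such $V$,*
$$\frac{\varepsilon}{1-q_\varepsilon(V)}=\max\{\langle h,G_\varepsilon h\rangle:\ h\in L^2_0(\alpha),\ h\perp V,\ \|h\|=1\}.\tag{4.1}$$
*In particular, no choice of $V$ gives a factor below $\rho_{\ell+1}(\varepsilon)^2$.*

*Assume (H1) or (H2), take $V=V_\ell(\varepsilon')$, and set $\theta=C_0\Lambda_{\varepsilon'}^2\,(1-\rho_{\ell+1}(\varepsilon')^2)$. Then for all $0<\varepsilon\le\varepsilon'$,*
$$1-q_\varepsilon(V)\ge(1-2\theta)\big(1-\rho_{\ell+1}(\varepsilon)^2\big).\tag{4.2}$$
*Under (H1), if $\delta\le D\ell^{-2/d}$, then also*
$$1-q_\varepsilon(V)\ge\frac{\varepsilon\,\ell^{2/d}}{27D}.\tag{4.3}$$

The proof is in Section A.5.

**Iteration count.** The loss $\theta$ depends only on the warm temperature, and tends to $0$ with $\varepsilon'$ for fixed $\ell$. It does not grow with the ratio $\varepsilon'/\varepsilon$. For small $\varepsilon$, SK asymptotically needs about $\tau_1(0)/\varepsilon$ iterations to divide the error by $e$. By (4.3), SK–NR($\ell$) needs at most $27D\ell^{-2/d}/\varepsilon$. The speed-up is thus at least of order $\ell^{2/d}$, and for fixed $\ell$ it stays bounded as $\varepsilon\to0$.

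**Two point clouds.** In practice $\beta$ is also discretized. Let $\widehat G_\varepsilon$ be the inverse Hessian for the pair $(\alpha,\widehat\beta)$, and let $W_1$ be the 1-Wasserstein distance.

**Proposition 4.2.** *There is a universal constant $C_1$ with the following property. Assume (H1) or (H2) with $\mathcal X$ finite. Let $\widehat\beta$ be a finitely supported probability measure on $\mathcal Y$ such that*
$$\operatorname{diam}\mathcal X\cdot W_1(\widehat\beta,\beta)\le\varepsilon\,e^{-C_1\Lambda_\varepsilon}.\tag{4.4}$$
*Then $\|\widehat G_\varepsilon-G_\varepsilon\|\le\varepsilon$, and $\|\widehat G_\varepsilon-\widehat G_{\varepsilon'}\|\le3\delta$ for every $\varepsilon'\ge\varepsilon$.*

The proof is in Section A.6. The first bound in (3.2) and the guarantee (4.2) use only an operator norm estimate. They therefore hold for the two clouds, with $3\delta$ and $3\theta$ in place of $\delta$ and $\theta$. For $m$ independent samples of $\beta$, condition (4.4) holds with high probability down to a temperature that is a negative power of $m$. We have not optimized this power. Fixed clouds behave differently at much lower temperatures; see Wang (2026).

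## 5. Examples

**The powers of $\varepsilon$ are attained.** Let $\alpha$ be uniform on $\{-1,1\}$ and $\beta=\frac12e^{-|y|}dy$. Then $k_\varepsilon(x,y)=1+x\tanh(y/\varepsilon)$, and
$$\frac1{\tau_1(\varepsilon)}=\int_0^\infty\frac{e^{-\varepsilon s}}{\cosh^2s}\,ds=1-\varepsilon\log2+O(\varepsilon^2).$$
So even the first eigenvalue can move linearly. On $\mathcal Y$, the mode $\tanh(y/\varepsilon)$ makes an angle of order $\sqrt\varepsilon$ with its limit $\operatorname{sign}y$. The square root in (3.2) is therefore necessary.

**Density bounds cannot replace log-concavity.**

**Proposition 5.1.** *Let $\alpha$ be uniform on $\{-1,1\}^2$. There is a measure $\beta$ on $[-1,1]^2$, with density between $1/16$ and $9/16$, such that $V_1(\varepsilon)=\mathbb Rx_1$ along one sequence $\varepsilon\to0$ and $V_1(\varepsilon)=\mathbb Rx_2$ along another. The gap $\tau_1-\tau_2$ stays bounded away from zero along both.*

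*Proof.* By continuity, $c_\omega=\int_0^\infty s^{i\omega}\cosh^{-2}(s)\,ds$ is nonzero for some small $\omega>0$. Choose $\vartheta$ such that $\int_0^1\cos(\omega\log s+\vartheta)\,ds=0$. Let $\beta=\beta_+\otimes\beta_-$, where $\beta_\pm$ has density $\frac12\pm\frac14\cos(\omega\log|s|+\vartheta)$ on $[-1,1]$.

These densities are even, so (2.1) is solved by $k_\varepsilon=\prod_{i=1}^2(1+x_i\tanh(y_i/\varepsilon))$. The functions $x_1,x_2,x_1x_2$ are eigenvectors of $P_\varepsilon$ with eigenvalues $p_+,p_-,p_+p_-$, where $p_\pm=\int\tanh^2(s/\varepsilon)\,\beta_\pm(ds)$. A change of variables gives
$$\frac{1-p_\pm}{\varepsilon}=1\pm\frac12\operatorname{Re}\big(c_\omega e^{i\vartheta}\varepsilon^{i\omega}\big)+o(1).$$
The real part takes each of the values $\pm|c_\omega|$ along a sequence tending to zero. ∎

## 6. Conclusion

One log-concave marginal is enough to keep the low frequency modes of EOT stable down to zero temperature, however irregular the transport map. This justifies the spectral warm-start and quantifies its effect on the local rate.

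We do not know whether the logarithms in (3.1) can be removed. It also remains open whether smoothness of $\beta$ can replace log-concavity when $\alpha$ is arbitrary. Pairs in which neither support is convex, such as the two-moons example of Chhaibi et al. (2025), lie outside our assumptions.

## Appendix A. Supplementary Material

### A.1. Preliminary formulas

We use two classical facts about log-concavity.

- If $H(t,y)$ is jointly log-concave, then $t\mapsto\int H(t,y)\,dy$ is log-concave (Prékopa, 1973).
- A log-concave probability measure satisfies $\operatorname{Var}_\beta v\le C\operatorname{tr}(\operatorname{Cov}\beta)\int|\nabla v|^2d\beta$ (Kannan et al., 1995; Bobkov, 1999).

**Conditional moments.** Fix $\varepsilon>0$ and drop it from the notation. To a bounded $u\in L_0^2(\alpha)$ we associate
$$v=R^Tu,\qquad h=Au,\qquad\xi(x,y)=u(x)-v(y),\qquad\sigma(y)=\operatorname{Var}_yu .$$
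Then
$$\mathbb E_y\xi=0,\quad\mathbb E_x\xi=h,\quad\mathbb E_y\xi^2=\sigma,\quad\mathbb E\xi^2=\mathbb E\sigma=\langle u,Au\rangle=\|u\|^2-\|v\|^2.\tag{A.1}$$
Put $\phi(x)=(f(x)-|x|^2/2)/\varepsilon$ and
$$\psi_t(y)=\varepsilon\log\int e^{\phi(x)+tu(x)+x\cdot y/\varepsilon}\,\alpha(dx),\qquad\psi=\psi_0 .$$
The function $\psi_t(y)$ is jointly convex in $(t,y)$, and $\log k=\phi(x)+(x\cdot y-\psi(y))/\varepsilon$. At $t=0$,
$$\partial_t\psi_t=\varepsilon v,\quad\partial_t^2\psi_t=\varepsilon\sigma,\quad\nabla\psi=\mathbb E_yX,\quad\varepsilon\nabla^2\psi=\operatorname{Cov}_yX,\quad\varepsilon\nabla v=\operatorname{Cov}_y(u,X).\tag{A.2}$$
In particular, $|\nabla_y\log k|\le\operatorname{diam}\mathcal X/\varepsilon$.

**A priori bounds.** From here through Step 5 of Section A.2, $\mathcal X$ is finite. Crude bounds suffice at this stage, since only their logarithms enter the result.

**Lemma A.1.** *There is a number $M$ with $d\le M\le C\Lambda_\varepsilon$ such that*
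$$k\le e^M\ \text{ on }\mathcal X\times\mathcal Y,\qquad\|A^{-1}\|\le e^M,\qquad\|A^{-1}h\|_1\le e^{2M}\|h\|_1\quad(h\in L^2_0(\alpha)).$$

*Proof.* Under (H2), $k\le1/\alpha_{\min}$ by (2.1). Under (H1), let $s=\min(1,\varepsilon/D)$. On the set $(1-s)y+s\mathcal Y$ we have $k(x,\cdot)\ge k(x,y)/e$. This set has $\beta$-measure at least $e^{-b}s^d$, so $k\le e^{1+b}s^{-d}$.

By (A.2), $|\nabla v|^2\le(\operatorname{diam}\mathcal X)^2\sigma/\varepsilon^2$. The Poincaré inequality and (A.1) then give $\|u\|^2\le(1+CD^2/\varepsilon^2)\langle u,Au\rangle$. This proves the first two bounds.

Finally, $A^{-1}h=h+A^{-1}Ph$ and $\|Ph\|^2\le\|Ph\|_\infty\|Ph\|_1\le e^M\|h\|_1^2$. The last bound follows because $1+e^{3M/2}\le e^{2M}$ for $M\ge1$. ∎

**The conditional log-density.** Set
$$F=\log k-U(y),\qquad F_t=\phi(x)+tu(x)+\frac{x\cdot y-\psi_t(y)}{\varepsilon}-U(y).$$
Given $X=x$, the variable $Y$ has density $c\,e^{F(x,\cdot)}$, where $1/c=\int e^{-U}dy$. For each $x$, the function $F_t(x,y)$ is jointly concave in $(t,y)$. At $t=0$ it equals $F$, and
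$$\partial_tF_t=\xi,\qquad\partial_t^2F_t=-\sigma .$$

If $U(y_0)=0$, then $U((y+y_0)/2)\le U(y)/2$. A change of variables gives $\int e^{U/2}d\beta\le2^d$, and hence
$$\mathbb E_xe^{-F/2}=\int\sqrt k\,e^{U/2}d\beta\le e^{3M/2}.$$
We measure the lower tail of $F$ by the weight $\eta=e^{-(9M+F)/2}$. Jensen's inequality and $s\le e^{s/2}$ give
$$F\le M,\qquad-3M\le\mathbb E_xF\le M,\qquad|F|\le9M+\eta,\qquad\mathbb E_x\eta\le e^{-3M}.\tag{A.3}$$

The $t$-derivatives of $F_t$ are bounded, $\log k$ grows at most linearly in $y$, and $e^{-U}$ decays exponentially. This justifies the differentiations under the integral below. By the implicit function theorem, the potentials normalized by $\int f\,d\alpha=0$ are smooth in $\varepsilon$. A dot denotes $\partial_\varepsilon$.

### A.2. Proof of Theorem 3.1

**Step 1: The Brascamp–Lieb deficit.** Define
$$B(x)=\mathbb E_x\sigma-\operatorname{Var}_x\xi,\qquad Su(x)=\operatorname{Cov}_x(F,R^Tu)=-\operatorname{Cov}_x(F,\xi).$$
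The operator $S$ is linear, is defined on all functions on $\mathcal X$, and vanishes on constants. We claim that
$$B\ge0,\qquad\int B\,d\alpha=\|h\|^2,\qquad\|Su\|^2\le d\,\|h\|^2.\tag{A.4}$$

By (A.1), $B=h^2-\mathbb E_x(\xi^2-\sigma)$ and $\mathbb E(\xi^2-\sigma)=0$. This gives the identity.

For the inequalities we use a perspective function, as in Fradelizi et al. (2016). The outcome is a dimensional Brascamp–Lieb inequality of the kind found in Bolley et al. (2018). Fix $x$ and, for $p>0$, let
$$\Phi(p,s)=\log\int e^{pF_{s/p}(x,\,y/p)}dy=d\log p+\log\int e^{pF_{s/p}(x,y)}dy .$$
The exponent in the first integral is jointly concave in $(p,s,y)$, so $\Phi$ is concave by Prékopa's theorem. The second expression gives
$$-\nabla^2\Phi(1,0)=\begin{pmatrix}d-\operatorname{Var}_xF&Su(x)\\Su(x)&B(x)\end{pmatrix}.$$
This matrix is positive semidefinite. Thus $B\ge0$ and $(Su)^2\le dB$, which proves (A.4).

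**Step 2: The derivative in temperature.** Let $r=\log k-\dot f\oplus\dot g$, so that $\varepsilon\dot k=-rk$. Differentiating the constraints (2.1) gives $\mathbb E_xr=\mathbb E_yr=0$.

For fixed $u$, differentiate $\langle u,Au\rangle=\mathbb E\xi^2$. The term containing $\dot v$ vanishes because $\mathbb E_y\xi=0$. Hence $\varepsilon\langle u,\dot Au\rangle=-\mathbb E[r\xi^2]$. Since $\dot G=A^{-1}-\varepsilon A^{-1}\dot AA^{-1}$ and $\mathbb E[r\sigma]=0$, we obtain
$$\langle h,\dot Gh\rangle=\mathbb E\big[\xi^2+r(\xi^2-\sigma)\big].$$

The difference $r-(F-\dot f)$ is a function of $y$ alone, and such functions are orthogonal to $\xi^2-\sigma$. Therefore
$$\langle h,\dot Gh\rangle=J+\int\dot f\,(B-h^2)\,d\alpha,\qquad J=\mathbb E\big[\xi^2+F(\xi^2-\sigma)\big].\tag{A.5}$$
Functions of $y$ are also orthogonal to $\xi$. The identity $\mathbb E[r\xi]=0$ thus becomes
$$\langle\dot f,h\rangle=\mathbb E[F\xi]=\int\big(h(x)\,\mathbb E_xF-Su(x)\big)\,\alpha(dx) .\tag{A.6}$$

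**Step 3: The entropy term.** We prove that
$$|J|\le CM\|h\|^2.\tag{A.7}$$

Let $\chi>0$ be such that $s\mapsto s+\log\chi(s)$ is concave and nondecreasing on $(-\infty,2M]$. For small $|t|$ we have $F_t\le2M$, so $\chi(F_t)e^{F_t}$ is jointly log-concave in $(t,y)$. By Prékopa's theorem,
$$Z(t,x)=c\int\chi(F_t)e^{F_t}dy$$
is log-concave in $t$ near $0$. At $t=0$ we therefore have $Z''\le(Z')^2/Z$, where
$$Z=\mathbb E_x\chi,\qquad Z'=\mathbb E_x[(\chi+\chi')\xi],\qquad Z''=\mathbb E_x[(\chi+2\chi'+\chi'')\xi^2-(\chi+\chi')\sigma].$$
Here $\chi$ and its derivatives are evaluated at $F$. We make two choices of $\chi$.

*Lower bound.* Take $\chi(s)=9M-s$, which is admissible. By (A.1) and (A.3),
$$8M\le Z\le12M,\qquad Z'=(Z-1)h+Su,\qquad\int Z''d\alpha=-J .$$
With (A.4) and $d\le M$, this gives $-J\le CM\|h\|^2$.

*Upper bound.* Take $\chi(s)=\log(1+e^{9M+s})$. This function is increasing, and it is log-concave because $\log(1+z)\le z$. Write
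$$\chi(s)=9M+s+\omega(s),\qquad\omega(s)=\log(1+e^{-9M-s}).$$
Each of $|\omega(F)|$, $|\omega'(F)|$ and $|\omega''(F)|$ is at most $\eta$. Moreover,
$$\xi^2+\sigma\le2u(x)^2+2R^T(u^2)(y)\le2u(x)^2+2e^M\|u\|^2.$$
By (A.3) and Lemma A.1, it follows that
$$\mathbb E[\eta(\xi^2+\sigma)]\le4e^{-2M}\|u\|^2\le4\|h\|^2.\tag{A.8}$$
Consequently $\int Z''d\alpha\ge J-16\|h\|^2$. We also have $Z\ge6M$ and
$$Z'=(9M+1+\mathbb E_xF)\,h-Su+\mathbb E_x[(\omega+\omega')\xi].$$
By Cauchy–Schwarz and $\mathbb E_x\eta\le1$, the square of the last term is at most $4\mathbb E_x[\eta\xi^2]$. Now (A.4) and (A.8) give $\int(Z')^2/Z\,d\alpha\le CM\|h\|^2$. This proves (A.7).

**Step 4: The oscillation of $\dot f$.** In view of (A.6), we need an $L^1$ counterpart of (A.4):
$$\|Su\|_1\le120M^2\|Au\|_1.\tag{A.9}$$
We decompose $Au$ through an obstacle problem. Ouyang, Spector and Stockdale (2026) used this idea for the Riesz transform. Here $S$ is not a local operator, so we first bound it by $P$.

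By (A.3), $|F-\mathbb E_xF|\le12M+\eta$. Any function $z$ on $\mathcal X$ satisfies $R^T|z|\le e^M\|z\|_1$. Hence
$$|Sz|\le12M\,P|z|+e^{-2M}\|z\|_1\le13Me^M\|z\|_1.\tag{A.10}$$

Split $Au$ into its positive and negative parts, which have equal mass. It then suffices to show that $\|Su\|_1\le120M^2$ when $u=A^{-1}(\mu-1)$, with $\mu\ge0$ and $\int\mu\,d\alpha=1$. For this $u$, Lemma A.1 and (A.10) give
$$\|Su\|_\infty\le26Me^{3M}.\tag{A.11}$$

Fix $\lambda\ge2$, and let $z$ minimize
$$\tfrac12\langle z,Az\rangle+\langle\lambda-\mu,z\rangle\qquad\text{over }z\ge0 .$$
A minimizer exists because $A$ is positive definite on $L^2_0(\alpha)$ and $\int(\lambda-\mu)\,d\alpha>0$. Set $\tilde\mu=\mu-Az$. The optimality conditions say that $\tilde\mu\le\lambda$, with equality where $z>0$. Where $z=0$, we have $\tilde\mu=\mu+Pz\ge0$. Therefore
$$0\le\tilde\mu\le\lambda,\qquad\int\tilde\mu\,d\alpha=1,\qquad\alpha(z>0)\le\frac1\lambda,\qquad Pz\le\lambda\ \text{ on }\{z=0\}.$$

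Let $\tilde u=A^{-1}(\tilde\mu-1)$. By (A.4), $\|S\tilde u\|^2\le d\lambda$. We also have $u-\tilde u=z-\|z\|_1$. The set $\{z=0\}$ has measure at least $1/2$, so
$$\|z\|_1\le2\|u-\tilde u\|_1\le4e^{2M}.$$
On $\{z=0\}$, the first inequality of (A.10) now yields
$$|Su|\le|S\tilde u|+12M\lambda+4\le|S\tilde u|+14M\lambda .$$
By Chebyshev's inequality,
$$\alpha(|Su|>15M\lambda)\le\frac1\lambda+\frac{d\lambda}{M^2\lambda^2}\le\frac2\lambda .$$
The left side vanishes for $\lambda\ge2e^{3M}$, by (A.11). Integrating in $\lambda$ gives $\|Su\|_1\le15M(2+6M)\le120M^2$. This proves (A.9).

Finally, apply (A.6) and (A.9) to $h=\mathbf 1_{\{x\}}/\alpha(\{x\})-\mathbf 1_{\{x'\}}/\alpha(\{x'\})$, for $x,x'\in\mathcal X$. We obtain
$$\operatorname{osc}\dot f\le4M+240M^2.\tag{A.12}$$

**Step 5: Integration in temperature.** By (A.4), $B$ and $h^2$ are nonnegative and have the same integral. The integral in (A.5) is therefore at most $\operatorname{osc}(\dot f)\|h\|^2$ in absolute value. Since $\dot G$ is symmetric, (A.7) and (A.12) give
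$$\|\dot G_\varepsilon\|\le C\Lambda_\varepsilon^2 .$$
For $t\le\varepsilon'$ we have $\Lambda_t\le\Lambda_{\varepsilon'}(1+\log(\varepsilon'/t))$. The average of $(1+\log(\varepsilon'/t))^2$ over $[\varepsilon,\varepsilon']$ is at most its average over $[0,\varepsilon']$, which equals $5$. This proves (3.1) for finite $\mathcal X$ and $\varepsilon>0$.

We record a companion estimate for the modes on $\mathcal Y$. For fixed $u$, $\varepsilon\dot R^Tu=-\mathbb E_y[r\xi]$. Since $\int k\log^2k\,d\alpha\le M^2+1$, (A.12) gives
$$\mathbb E_yr^2=\operatorname{Var}_y(\log k-\dot f)\le CM^4.$$
Hence $\|\varepsilon\dot R^Tu\|^2\le CM^4\langle u,Au\rangle$. Using $GAG=\varepsilon G$ and $\tau_1(\varepsilon)\ge\varepsilon$, we get
$$\|\partial_\varepsilon(R^TG)\|\le C\Lambda_\varepsilon^2\sqrt{\tau_1(\varepsilon)/\varepsilon}.$$
By (3.1), $\tau_1(t)\le\tau_1(\varepsilon')+\delta$ for $t\le\varepsilon'$. Integrating,
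$$\|R^T_\varepsilon G_\varepsilon-R^T_{\varepsilon'}G_{\varepsilon'}\|\le C\Lambda_{\varepsilon'}^2\sqrt{\varepsilon'(\tau_1(\varepsilon')+\delta)}.\tag{A.13}$$

**Step 6: General $\alpha$.** Assume (H1). Let $T_n:\mathcal X\to\mathcal X$ be Borel maps with finite range that converge uniformly to the identity. Let $\alpha_n$ be the image of $\alpha$ under $T_n$. Replacing $\alpha$ by $\alpha_n$ does not increase $D$ or $\Lambda_\varepsilon$.

Fix a temperature. The potentials of $(\alpha_n,\beta)$, extended to $\mathcal X$ and $\mathcal Y$ by (2.1), are equi-Lipschitz. By the Arzelà–Ascoli theorem and uniqueness in (2.1), the kernels $k^{(n)}(T_nx,y)$ converge uniformly to $k(x,y)$. The operators $R^T$ and $G$ built from these kernels on $L^2_0(\alpha)$ therefore converge in norm to those of $(\alpha,\beta)$.

On functions of $T_nx$, these operators coincide with those of $(\alpha_n,\beta)$. On the orthogonal complement, they equal $0$ and $\varepsilon\,\mathrm{Id}$ respectively. They thus satisfy (3.1) and (A.13), and both estimates pass to the limit.

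**Step 7: The limit.** By (3.1), $G_\varepsilon$ is Cauchy as $\varepsilon\to0$, and (3.1) extends to its limit $G_0$. This operator is compact and nonnegative, being the norm limit of $G_\varepsilon-\varepsilon\,\mathrm{Id}$.

It remains to prove injectivity. If $u\in L^2_0(\alpha)$ is 1-Lipschitz, then (A.1) and (A.2) give
$$\varepsilon^{-1}\langle u,A_\varepsilon u\rangle\le\int\Delta\psi\,d\beta\le L,$$
with $L$ independent of $\varepsilon$. The last inequality follows by integration by parts: $\nabla\psi$ lies in the convex hull of $\mathcal X$, and a log-concave density has bounded variation. By Cauchy–Schwarz, $\langle w,u\rangle^2\le L\langle w,G_\varepsilon w\rangle$ for every $w\in L_0^2(\alpha)$. If $G_0w=0$, then $w$ is orthogonal to all Lipschitz functions, so $w=0$. ∎

### A.3. Proof of Corollary 3.2

Part (i) follows from (3.1), the min-max principle and $\tau_j(0)>0$.

For (ii), recall that two orthogonal projectors of the same finite rank satisfy $\|\Pi-\Pi'\|=\|(\mathrm{Id}-\Pi)\Pi'\|$. The sine theorem of Davis and Kahan (1970) gives
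$$\|(\mathrm{Id}-\Pi_\varepsilon)\Pi_{\varepsilon'}\|\le\frac{\|G_\varepsilon-G_{\varepsilon'}\|}{\tau_\ell(\varepsilon')-\tau_{\ell+1}(\varepsilon)}\le\frac{\delta}{\gamma-\delta}\le\frac{2\delta}\gamma .$$

Since $\tau_\ell(\varepsilon)\ge\gamma-\delta\ge3\varepsilon'$, we have $\rho_\ell(\varepsilon)\ge1/2$ for all $0<\varepsilon\le\varepsilon'$. So $\mathbb P_\varepsilon$ is the direct sum of $\Pi_\varepsilon$ and the projector onto the $\ell$-dimensional space $R^T_\varepsilon V_\ell(\varepsilon)$.

A unit vector of $R^T_{\varepsilon'}V_\ell(\varepsilon')$ has the form $R^T_{\varepsilon'}u$, with $u\in V_\ell(\varepsilon')$ and $\|u\|\le2$. Write $u=G_{\varepsilon'}w$, so that $\|w\|\le2/\gamma$. As $R_\varepsilon^T$ is a contraction,
$$\|R^T_{\varepsilon'}u-R^T_\varepsilon\Pi_\varepsilon u\|\le\|(R^T_{\varepsilon'}G_{\varepsilon'}-R^T_\varepsilon G_\varepsilon)w\|+\|(G_\varepsilon-G_{\varepsilon'})w\|+\|u-\Pi_\varepsilon u\|.$$
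Bound the three terms by (A.13), (3.1) and the first estimate of (3.2). Since $\varepsilon'\le\delta\le\tau_1(\varepsilon')$, this gives the second estimate of (3.2).

In case (iii), $\gamma$ has a positive limit as $\varepsilon'\to0$, while $\delta\to0$. By (3.2), both families of projectors are Cauchy. ∎

### A.4. Proof of Proposition 3.3

By Steps 6 and 7 above, we may assume that $\mathcal X$ is finite and $\varepsilon>0$. Put $s=9D\ell^{-2/d}$.

**Step 1: A convex partition.** Following Dudley (1974), we find at most $\ell$ tangent planes of $\psi$ whose maximum is within $s$ of $\psi$ on $\mathcal Y$. At a point $y$, the tangent plane at $y'$ lies below $\psi$ by at most
$$(y-y')\cdot(\nabla\psi(y)-\nabla\psi(y')).\tag{A.14}$$
This quantity is at most $D$, so one plane suffices if $\ell^{1/d}\le3$.

Otherwise, let $T(y)=\kappa y+\nabla\psi(y)/\kappa$, where $\kappa^2=\operatorname{diam}\mathcal X/\operatorname{diam}\mathcal Y$. The set $T(\mathcal Y)$ has diameter at most $2\sqrt D$. For $a=4\sqrt D/(\ell^{1/d}-1)$, it contains an $a$-net with at most $(1+4\sqrt D/a)^d=\ell$ points. Take the tangent planes at their preimages. Since (A.14) is at most $|T(y)-T(y')|^2/4$, the error is at most $a^2/4\le s$.

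The regions where each distinct plane is the largest are convex. They partition $\mathcal Y$ up to null sets.

**Step 2: A variance bound on each region.** Let $\Omega$ be a region of positive measure, with plane $L$. By Prékopa's theorem, $t\mapsto\log\int_\Omega e^{-(\psi_t-L)/s}d\beta$ is concave. Its second derivative at $0$, computed from (A.2), gives
$$\min_{v_0\in\mathbb R}\int_\Omega(v-v_0)^2e^{-(\psi-L)/s}d\beta\le\frac s\varepsilon\int_\Omega\sigma\,e^{-(\psi-L)/s}d\beta .$$
The weight lies between $1/e$ and $1$.

Now require $v=R^Tu$ to have $\beta$-mean zero on every region. This imposes at most $\ell-1$ linear conditions on $u\in L^2_0(\alpha)$. Summing over the regions and using (A.1), we get $\|u\|^2\le(1+es/\varepsilon)\langle u,Au\rangle$. The min-max principle gives $\tau_\ell\le\varepsilon+es$, and $9e<25$. ∎

### A.5. Proof of Theorem 4.1

Near $f_\varepsilon$, the Hessian restricted to $V$ is uniformly negative definite. A Newton increment $\Delta$ raises the objective by
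$$-\tfrac12\langle\Delta,\nabla^2Q^{\rm semi}_\varepsilon\,\Delta\rangle+O(\|\Delta\|^3),$$
so it is either zero or accepted. The iteration is therefore smooth near $f_\varepsilon$.

The next computation is standard for deflation methods (Nicolaides, 1987). Equip $L^2_0(\alpha)$ with the scalar product $\langle\cdot,A\cdot\rangle$. Let $E$ be the orthogonal projector, for this product, onto $W=\{w:Aw\perp V\}$. The Jacobian of the Newton step is $E$, so that of the full iteration is $EP$. It has the same spectral radius as $EPE$. Since $P=\mathrm{Id}-A$ is self-adjoint and nonnegative for this scalar product,
$$q_\varepsilon(V)=\max_{w\in W\setminus\{0\}}\frac{\langle w,APw\rangle}{\langle w,Aw\rangle}=1-\min_{w\in W\setminus\{0\}}\frac{\|Aw\|^2}{\langle w,Aw\rangle}.$$
Substituting $h=Aw$ gives (4.1). By the min-max principle, its right side is at least $\tau_{\ell+1}(\varepsilon)$.

For $V=V_\ell(\varepsilon')$, (4.1) and (3.1) give
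$$\frac{\varepsilon}{1-q_\varepsilon(V)}\le\tau_{\ell+1}(\varepsilon')+\delta,\qquad\frac{\varepsilon}{1-\rho_{\ell+1}(\varepsilon)^2}\ge\tau_{\ell+1}(\varepsilon')-\delta .$$
We have $\theta=\delta/\tau_{\ell+1}(\varepsilon')$ and $(1-\theta)/(1+\theta)\ge1-2\theta$, so (4.2) follows. Under (H1), Proposition 3.3 and $\varepsilon'\le\delta$ give $\tau_{\ell+1}(\varepsilon')+\delta\le25D\ell^{-2/d}+2\delta$. This proves (4.3). ∎

### A.6. Proof of Proposition 4.2

Let $M$ be as in Lemma A.1, and put
$$N=2e^{2M},\qquad\zeta=e^M\operatorname{diam}\mathcal X\cdot W_1(\widehat\beta,\beta)/\varepsilon .$$
For $C_1$ large, (4.4) makes $N^3\zeta$ smaller than any prescribed universal constant. By duality from Lemma A.1, $\|A^{-1}h\|_\infty\le N\|h\|_\infty$ on $L^2_0(\alpha)$.

For $w\in L_0^2(\alpha)$, define
$$k_w(x,y)=\frac{k(x,y)e^{w(x)}}{R^T(e^w)(y)},\qquad\Psi(w)=\int k_w(\cdot,y)\,\widehat\beta(dy)-1\in L^2_0(\alpha).$$
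The differential of $\Psi$ is
$$(d\Psi(w)u)(x)=\int k_w(x,y)\Big(u(x)-\int k_w(\cdot,y)\,u\,d\alpha\Big)\widehat\beta(dy).$$
If $\Psi(w)=0$, then $k_w$ solves (2.1) for $(\alpha,\widehat\beta)$, and $d\Psi(w)$ is the corresponding operator $\widehat A$.

On the convex set $\mathcal Y$ we have $k\le e^M$ and $|\nabla_y\log k|\le\operatorname{diam}\mathcal X/\varepsilon$. Comparing integrals of Lipschitz functions under $\widehat\beta$ and $\beta$ gives
$$\|\Psi(0)\|_\infty\le\zeta,\qquad\|d\Psi(0)-A\|_{\infty\to\infty}\le3\zeta .$$
For $\|w\|_\infty\le1$ we have $|k_w/k-1|\le C\|w\|_\infty$. Therefore
$$\|d\Psi(w)-A\|_{\infty\to\infty}\le C(\zeta+\|w\|_\infty).$$

On the ball $\|w\|_\infty\le2N\zeta$, the map $w\mapsto w-A^{-1}\Psi(w)$ has Lipschitz constant at most $CN^2\zeta\le1/2$. It moves the origin by at most $N\zeta$, so it has a fixed point in this ball. At that point $\Psi(w)=0$ and $\|\widehat A-A\|_{\infty\to\infty}\le CN\zeta$.

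The operator $\widehat A-A$ is symmetric, so the same bound holds on $L^2_0(\alpha)$. A Neumann series gives $\|\widehat A^{-1}-A^{-1}\|\le CN^3\zeta\le1$, that is, $\|\widehat G_\varepsilon-G_\varepsilon\|\le\varepsilon$.

The right side of (4.4) increases with $\varepsilon$, so the same conclusion holds at every $\varepsilon'\ge\varepsilon$. Together with (3.1), it gives $\|\widehat G_\varepsilon-\widehat G_{\varepsilon'}\|\le\delta+2\varepsilon'\le3\delta$. ∎
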